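\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Done}{\mathbf{D}^{(1)}}
\newcommand{\Dtwo}{\mathbf{D}^{(2)}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Matching of Markov Databases Without Repetition Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized time-indexed database can be de-anonymized by matching its rows to those of a correlated one, even when sampling errors have deleted or replicated its columns. Bakirtas and Erkip determined the capacity of this problem for Markov rows. In this paper, a short and elementary proof of their theorem is given, in which the repetition pattern is never detected. Below capacity, a union bound shows that every row permutation consistent with the two databases is almost entirely correct. Above capacity, counting the distinct rows shows that the error probability of every scheme tends to one. Both parts rest on a single weak law of large numbers, which is proved by Chebyshev's inequality. A term missing from the original closed-form evaluation of the capacity is also restored.
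\end{abstract}

\section{Introduction}
\label{sec:introduction}
Removing the identifiers from a database does not protect its users if the rows can be linked to public records, as attacks on real data have shown~\cite{sweeney,narayanan}. This has prompted a search for the fundamental limits of database matching. In~\cite{cullina}, Cullina \emph{et al.} studied when all rows can be matched. In~\cite{shirani}, Shirani \emph{et al.} allowed a vanishing fraction of mismatches and characterized the admissible growth rates of the database by joint typicality and Fano's inequality.

In~\cite{deletions}, Bakirtas and Erkip introduced column deletions as a model of synchronization errors. In~\cite{markov}, they found the matching capacity for Markov rows under both deletions and replications. Their achievability proof first detects the repetition pattern from column histograms. This requires the histograms to be distinct, which is shown by collapsing the chain and applying two rounds of Stirling, method-of-types and Pinsker estimates. The rows are then matched by joint typicality for processes with memory. The converse uses a version of Fano's inequality for permutations, and the value of the capacity is taken from Li and Han~\cite{lihan}. The journal treatment~\cite{journal} follows the same plan. For \emph{i.i.d.} entries, \cite{adversarial,agnostic} replace typicality by exact comparison of rows, but still begin with histogram-based detection.

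In this paper, we prove the theorem of~\cite{markov} with no detection phase. Our scheme returns any row permutation that explains the data under some repetition pattern. With $m$ rows and $n$ columns, there are only $2^{O(n)}$ patterns. Below capacity, a given pattern, right or wrong, offers false partners to a fixed fraction of the typical rows with probability $2^{-\Omega(nm)}$. We can therefore take a union bound over all patterns, and this one estimate does the work of both phases in~\cite{markov}. The converse only counts distinct rows, and it gives a strong converse. No result from the papers above is used in the proof.

Several ingredients have precedents. Matching at the level of the whole database was suggested as a direction in~\cite{deletions}. Comparing self-information with a threshold is the information-spectrum method~\cite{verduhan}. The symmetry argument in our converse is familiar from graph matching~\cite{cullinagraph,miao,ganassali}. The series for the capacity, indexed by the gap between retained symbols, is due to~\cite{lihan} and is rederived here. To our knowledge, the union bound that removes detection is new for this problem.

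Section~\ref{sec:formulation} sets up the model. Section~\ref{sec:achievability} states the theorem and proves achievability, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} concludes.

\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and use bold capitals for matrices. The indicator of an event $E$ is $\mathbbm{1}_E$. Logarithms and entropies are in base $2$.

\section{Problem Formulation}
\label{sec:formulation}
The following definitions restate the model of~\cite{markov}.

\begin{defn}{\textbf{(Unlabeled Markov Database)}}
Let $\pi=(u_x)_{x\in\mathfrak{X}}$ be a strictly positive distribution on a finite alphabet with $|\mathfrak{X}|\ge2$. Let $\mathbf{U}$ be the square matrix all of whose rows equal $\pi$, and let
\begin{align}
\mathbf{P}=\gamma\mathbf{I}+(1-\gamma)\mathbf{U},\qquad
-\min_{x}\frac{u_x}{1-u_x}<\gamma<1.\label{eq:P}
\end{align}
The \emph{unlabeled Markov database} $\Done$ is an $m_n\times n$ matrix whose rows $D_1,\dots,D_{m_n}$ are independent Markov chains with transition matrix $\mathbf{P}$, started from the stationary distribution $\pi$.
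\end{defn}

We usually write $m$ for $m_n$. By~\eqref{eq:P}, all entries of $\mathbf{P}$ are positive. Also $|\gamma|<1$, since $\min_x u_x\le 1/2$.

\begin{defn}{\textbf{(Column Repetition Pattern)}}
A \emph{pattern} is a vector $s\in\{0,\dots,s_{\max}\}^n$. For $v\in\mathfrak{X}^n$, let $v[s]$ be the string made of $s_1$ copies of $v_1$, then $s_2$ copies of $v_2$, and so on. The \emph{column repetition pattern} $S^n$ is a random pattern with \emph{i.i.d.} entries of law $p_S$. Its \emph{deletion probability} is $\delta\triangleq p_S(0)$.
\end{defn}

\begin{defn}{\textbf{(Labeled Repeated Database)}}
Let $\Theta$ be a uniform permutation of $[m]$, with $\Done$, $S^n$ and $\Theta$ independent. The \emph{repeated database} $\Dtwo$, labeled by $\Theta$, has $D_i[S^n]$ as its row $\Theta(i)$ for each $i\in[m]$.
\end{defn}

\begin{defn}{\textbf{(Successful Matching Scheme)}}
A \emph{matching scheme} computes, for each $n$, an estimate $\hat\Theta$ of $\Theta$ from $(\Done,\Dtwo)$. Its error probability on a uniformly chosen row is
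\begin{align}
P_e\triangleq\frac1m\sum_{i=1}^m\Pr\big(\hat\Theta(i)\ne\Theta(i)\big).
\end{align}
The scheme is \emph{successful} if $P_e\to0$ as $n\to\infty$.
\end{defn}

\begin{defn}{\textbf{(Growth Rate and Matching Capacity)}}
The \emph{database growth rate} is $R=\lim_{n\to\infty}\frac1n\log m_n$. It is \emph{achievable} if databases with this growth rate admit a successful scheme. The supremum $C$ of the achievable rates is the \emph{matching capacity}.
\end{defn}

If $\delta=1$, then $\Dtwo$ is empty, $P_e=1-1/m$ and $C=0$. From now on we take $\delta<1$.

\section{Matching Capacity and Achievability}
\label{sec:achievability}
We now state the theorem. Throughout, $(X_j)_{j\in\mathbb{Z}}$ is a stationary Markov chain with transition matrix $\mathbf{P}$.

\begin{thm}{\textbf{(Matching Capacity Under Column Repetitions, cf.~\cite[Theorem 1]{markov})}}\label{thm:main}
The matching capacity is $C=\Hs$, where
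\begin{align}
\Hs\triangleq(1-\delta)^2\sum_{r=0}^\infty\delta^rH(X_0|X_{-r-1}).\label{eq:series}
\end{align}
Moreover, if $R>\Hs$, then $P_e\to1$ for every scheme. The conditional entropies in~\eqref{eq:series} are the entropy rates of the transition matrices
\begin{align}
\mathbf{P}^{r+1}=\gamma^{r+1}\mathbf{I}+(1-\gamma^{r+1})\mathbf{U}.\label{eq:power}
\end{align}
With $a_r\triangleq1-\gamma^{r+1}$ and $\eta_{r,x}\triangleq\gamma^{r+1}+a_ru_x$, we have
\begin{align}
\Hs&=\frac{(1-\delta)(1-\gamma)}{1-\gamma\delta}\Big[H(\pi)+\sum_{x}u_x^2\log u_x\Big]\notag\\
&\quad-(1-\delta)^2\sum_{r=0}^\infty\delta^r\sum_xu_x\eta_{r,x}\log\eta_{r,x}\notag\\
&\quad-(1-\delta)^2\Big(1-\sum_xu_x^2\Big)\sum_{r=0}^\infty\delta^ra_r\log a_r.\label{eq:closed}
\end{align}
\end{thm}

The capacity formula~\eqref{eq:series} is exactly that of~\cite{markov}. Its evaluation in~\cite[Eq.~(10)]{markov} omits the last line of~\eqref{eq:closed}, which vanishes for $\gamma=0$ but is positive for all $0<\gamma<1$. For example, take uniform binary symbols, $\gamma=1/2$ and $\delta=0$. Then~\eqref{eq:series} is the binary entropy of $1/4$, about $0.811$, while the first two lines of~\eqref{eq:closed} give about $0.561$.

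Setting $\gamma=0$ in~\eqref{eq:series} recovers~\cite[Corollary 1]{markov}:

\begin{cor}{\textbf{(i.i.d. Database Columns)}}
If the entries of $\Done$ are \emph{i.i.d.} with law $\pi$, then $C=(1-\delta)H(\pi)$.
\end{cor}

Both parts of the proof use one fact about a single row. For a pattern $s$, let $q_s(y)\triangleq\Pr(D_1[s]=y)$. Call row $i$ \emph{$\lambda$-rare} if
\begin{align}
q_{S^n}\big(D_i[S^n]\big)\le2^{-n\lambda}.
\end{align}
The probability of this event does not depend on $i$, and we denote it by $\kappa_n(\lambda)$.

\begin{lem}{\textbf{(Threshold for Rare Rows)}}\label{lem:rare}
As $n\to\infty$, we have $\kappa_n(\lambda)\to1$ if $\lambda<\Hs$, and $\kappa_n(\lambda)\to0$ if $\lambda>\Hs$.
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proof}[Proof of Achievability of Theorem~\ref{thm:main}]
Call a pattern $t$ and a permutation $\theta$ a \emph{consistent pair} if row $\theta(i)$ of $\Dtwo$ equals $D_i[t]$ for every $i$. At least one such pair exists, namely $(S^n,\Theta)$. The scheme picks any consistent pair $(\hat t,\hat\Theta)$ and returns $\hat\Theta$.

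Note that $\Hs>0$, because $\mathbf{P}$ has positive entries. Let $0<R<\lambda<\Hs$, put $c=(\lambda-R)/2$, and fix $\epsilon>0$. Take $n$ large enough that $m2^{-n\lambda}\le2^{-cn}$. We condition on $S^n=s$, which leaves the rows of $\Done$ \emph{i.i.d.} For every pattern $t$, define the events
\begin{align*}
A_i(t)&\triangleq\{\text{row $i$ is $\lambda$-rare},\ \exists\, l<i: D_i[s]=D_l[t]\},\\
B_i(t)&\triangleq\{\text{row $i$ is $\lambda$-rare},\ \exists\, l>i: D_i[s]=D_l[t]\}.
\end{align*}

\begin{enumerate}[label=\textbf{\arabic*)},leftmargin=1.5em]
\item \emph{A mismatch forces one of these events.} Suppose that row $i$ is $\lambda$-rare and $\hat\Theta(i)\ne\Theta(i)$. Then $\Theta(i)=\hat\Theta(l)$ for some $l\neq i$, and this row of $\Dtwo$ equals both $D_i[s]$ and $D_l[\hat t]$. Hence $A_i(\hat t)$ or $B_i(\hat t)$ occurs.

\item \emph{For a fixed pattern, the events are unlikely.} Fix $t$. Given $D_1,\dots,D_{i-1}$, the event $A_i(t)$ requires $D_i[s]$ to be one of fewer than $m$ known strings, each of probability at most $2^{-n\lambda}$. Thus
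\begin{align}
\Pr\big(A_i(t)\,|\,D_1,\dots,D_{i-1}\big)\le m2^{-n\lambda}\le2^{-cn}.\label{eq:onestep}
\end{align}
The rows $D_1,\dots,D_{i-1}$ determine $A_1(t),\dots,A_{i-1}(t)$. Applying~\eqref{eq:onestep} to the indices of a set $I\subseteq[m]$, from the largest to the smallest, we get
\begin{align}
\Pr\Big(\bigcap_{i\in I}A_i(t)\Big)\le2^{-cn|I|}.\label{eq:joint}
\end{align}
Reversing the order of the rows gives the same bound for the events $B_i(t)$.

\item \emph{Few of them occur for any pattern.} Let $F$ be the event that, for some $t$, at least $\epsilon m$ of the $A_i(t)$ or at least $\epsilon m$ of the $B_i(t)$ occur. By~\eqref{eq:joint} and a union bound over the two families, the patterns $t$ and the sets $I$ with $|I|\ge\epsilon m$,
\begin{align}
\Pr(F)\le\mu_n\triangleq2\,(s_{\max}+1)^n\,2^m\,2^{-c\epsilon nm}.\label{eq:union}
\end{align}
Since $n$ and $m$ both tend to infinity, $n+m=o(nm)$, and so $\mu_n\to0$.
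\end{enumerate}

Outside $F$, Step~1 shows that fewer than $2\epsilon m$ of the $\lambda$-rare rows are mismatched. Counting every row that is not $\lambda$-rare as an error and averaging over $s$, we obtain
\begin{align}
P_e\le\big(1-\kappa_n(\lambda)\big)+2\epsilon+\mu_n.
\end{align}
By Lemma~\ref{lem:rare}, $\limsup_n P_e\le2\epsilon$. The scheme does not depend on $\epsilon$, so $P_e\to0$. Therefore $C\ge\Hs$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:power} and \eqref{eq:closed}]
Since $\mathbf{U}^2=\mathbf{U}$, the matrices $\mathbf{U}$ and $\mathbf{I}-\mathbf{U}$ are complementary projections. Hence $\mathbf{P}=\mathbf{U}+\gamma(\mathbf{I}-\mathbf{U})$ has $k$th power $\mathbf{U}+\gamma^k(\mathbf{I}-\mathbf{U})$, which is~\eqref{eq:power}. In $r+1$ steps, the chain thus reaches $x$ with probability $\eta_{r,x}$ from $x$, and with probability $a_ru_x$ from any other state. This gives
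\begin{align*}
H(X_0|X_{-r-1})=&-\sum_xu_x\eta_{r,x}\log\eta_{r,x}\\
&-a_r\sum_x(1-u_x)u_x(\log u_x+\log a_r).
\end{align*}
Substituting into~\eqref{eq:series} and using
\begin{align*}
(1-\delta)^2\sum_{r=0}^\infty\delta^ra_r=\frac{(1-\delta)(1-\gamma)}{1-\gamma\delta}
\end{align*}
yields~\eqref{eq:closed}.
\end{proof}

\section{Converse}
\label{sec:converse}
Identical rows of $\Dtwo$ cannot be told apart, so each group of them yields at most one correct match on average. We show that there are only $o(m)$ groups on average when $R>\Hs$.

\begin{proof}[Proof of Converse of Theorem~\ref{thm:main}]
Let $\Hs<\lambda<R$ and consider any scheme. Condition on $(\Done,\Dtwo,S^n)$, which determines $\hat\Theta$. The permutation $\Theta$ is uniform and independent of $(\Done,S^n)$, so its conditional law is uniform on the set of $\theta$ for which $(S^n,\theta)$ is consistent. Exchanging the indices of two identical rows of $\Dtwo$ preserves this set. Hence $\Theta(i)$ is conditionally uniform on the rows of $\Dtwo$ that equal $D_i[S^n]$.

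If there are $M_i$ such rows, then $\hat\Theta(i)$ is correct with conditional probability at most $1/M_i$. The conditional expected number of correct matches is therefore at most $\sum_i1/M_i$, which is the number of distinct rows of $\Dtwo$.

Fewer than $2^{n\lambda}$ strings $y$ satisfy $q_{S^n}(y)>2^{-n\lambda}$, and every other string appearing in $\Dtwo$ comes from a $\lambda$-rare row. Taking expectations and dividing by $m$, we get
\begin{align}
1-P_e\le\frac{2^{n\lambda}}{m}+\kappa_n(\lambda).
\end{align}
The first term vanishes because $\lambda<R$, and the second vanishes by Lemma~\ref{lem:rare}. Thus $P_e\to1$, and $C\le\Hs$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived the matching capacity of Markov databases under column repetitions from a union bound, a count of distinct rows and a weak law of large numbers. The proof explains why not knowing the pattern costs nothing in rate: the pattern carries $O(n)$ bits, while mismatching a fixed fraction of the rare rows requires a coincidence of probability $2^{-\Omega(nm)}$. The Markov structure is used only to locate and evaluate the threshold $\Hs$, so the same two arguments apply to any \emph{i.i.d.} rows having a threshold as in Lemma~\ref{lem:rare}.

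The simplification concerns the proof and not the running time. Our scheme may test $(s_{\max}+1)^n$ patterns, each by sorting the rows. This is polynomial in $m$ for fixed $R>0$, but the histograms of~\cite{markov} remain the faster way to find a consistent pair. We have not treated noisy entries, for which the capacity-achieving scheme of~\cite{journal} uses already-matched seed rows.

\appendix
\subsection{Proof of Lemma~\ref{lem:rare}}
Let $L_n\triangleq-\log q_{S^n}(D_1[S^n])$. Since $\kappa_n(\lambda)=\Pr(L_n\ge n\lambda)$, it suffices to show that $L_n/n\to\Hs$ in probability.

Take $D_1=(X_1,\dots,X_n)$, and extend $S^n$ to an \emph{i.i.d.} sequence $(S_j)_{j\in\mathbb{Z}}$ independent of $(X_j)$. Call an index $j$ \emph{retained} if $S_j>0$. Let $G_j\triangleq\min\{g\ge1:S_{j-g}>0\}$ be the distance back to the previous retained index, which is almost surely finite. Define the stationary sequence
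\begin{align}
Z_j\triangleq-\mathbbm{1}_{[S_j>0]}\log\big(\mathbf{P}^{G_j}\big)_{X_{j-G_j},X_j}.
\end{align}
Let $2^{-b}$ be the smallest entry of $\mathbf{P}$. Every entry of $\mathbf{P}^g=\mathbf{P}^{g-1}\mathbf{P}$ and of $\pi=\pi\mathbf{P}$ is a weighted average of entries of $\mathbf{P}$. Hence $Z_j$ and all the $-\log u_x$ lie in $[0,b]$. The event $\{S_0>0,\,G_0=r+1\}$ has probability $(1-\delta)^2\delta^r$ and is independent of the chain, so $\mathbb{E}Z_0=\Hs$.

Let $j_1<\dots<j_K$ be the retained indices in $[n]$. Given $S^n$, the string $D_1[S^n]$ and the tuple $(X_{j_1},\dots,X_{j_K})$ determine each other. By the Markov property, if $K\ge1$,
\begin{align}
L_n=-\log u_{X_{j_1}}+Z_{j_2}+\dots+Z_{j_K}.
\end{align}
If $K=0$, then $L_n=Z_1=\dots=Z_n=0$. In both cases,
\begin{align}
\Big|L_n-\sum_{j=1}^nZ_j\Big|\le b.\label{eq:approx}
\end{align}

It remains to prove the weak law for $(Z_j)$. For $k\ge2$, put $d=\lfloor k/2\rfloor$ and split $Z_k=Z'+Z''$, where $Z'=Z_k\mathbbm{1}_{[G_k\le d]}$. Since $\Pr(G_k>d)=\delta^d$, we have $|\Cov(Z_0,Z'')|\le b\,\mathbb{E}Z''\le b^2\delta^d$. The variable $Z'$ depends only on the pairs $(X_j,S_j)$ with $k-d\le j\le k$. Let $f(x)=\mathbb{E}[Z'|X_{k-d}=x]\in[0,b]$. The Markov property and~\eqref{eq:power} give
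\begin{align*}
\mathbb{E}\big[Z'\,|\,(X_j,S_j)_{j\le0}\big]&=(\mathbf{P}^{k-d}f)(X_0)\\
&=\gamma^{k-d}f(X_0)+\text{constant}.
\end{align*}
As $Z_0$ is a function of $(X_j,S_j)_{j\le0}$, it follows that $|\Cov(Z_0,Z')|\le b^2|\gamma|^{k-d}$. Altogether,
\begin{align}
|\Cov(Z_0,Z_k)|\le b^2\big(\delta^{\lfloor k/2\rfloor}+|\gamma|^{\lceil k/2\rceil}\big).
\end{align}
This is summable in $k$, so $\sum_{j=1}^nZ_j$ has mean $n\Hs$ and variance $O(n)$. Chebyshev's inequality and~\eqref{eq:approx} now give $L_n/n\to\Hs$ in probability.\qed

\end{document}
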